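\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eff}{\mathrm{eff}}

\title{Testing for Homogeneity within a Factor $2\log 2$ of the Best Test:\\
Kernel Fisher Discriminant Analysis\\ and the Limits of Quadratic Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the kernel Fisher discriminant test of homogeneity can be improved against fixed alternatives. We compute its error exponents, which do not depend on the kernel. With equal sample sizes, it needs asymptotically at most $2\log 2\approx1.39$ times as many observations as the best distribution-free test designed for the alternative at hand. We prove that no test based on a quadratic form in the sample labels has a better guarantee, however the form and the threshold are chosen from the pooled data. Finally, we find the best guarantee for statistics of any given degree and for any ratio of sample sizes.
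\end{abstract}

\section{Introduction}

Given independent samples of sizes $n_1$ and $n_2$ from distributions $P_1$ and $P_2$ on a space $\mathcal X$, a test of homogeneity decides between $\mathbf H_0:P_1=P_2$ and $\mathbf H_A:P_1\ne P_2$. Harchaoui, Bach and Moulines (2008) base this decision on regularized kernel Fisher discriminant analysis (KFDA). They show that their test is consistent and that, when the regularization decays slowly, the discriminant ratio converges to a divergence in which the kernel no longer appears (their Proposition 4 and Theorem 5). Consistency does not say how many observations are needed. We ask how many could be saved by another test, and which tests can achieve a saving.

The classical way to compare tests at a fixed alternative is to let the error probabilities tend to zero (Hoeffding, 1965; Bahadur, 1971). For two samples on a finite alphabet, the best error exponents are governed by the Jensen--Shannon divergence and attained by likelihood ratio statistics (Gutman, 1989). Recent work in this setting includes Harsha et al.\ (2026), Grootveld et al.\ (2026) and Ramdas (2026). On continuous spaces, optimal exponents can be reached through growing partitions, as Tusn\'ady (1977) did for one sample, or through sequential prediction (Lh\'eritier and Cazals, 2018). Biau and Gy\"orfi (2005) obtained the large deviations of an $L^1$ partition statistic.

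For kernel tests, the closest result is that of Zhu et al.\ (2021): at a \emph{fixed} level, the Maximum Mean Discrepancy (MMD) test of Gretton et al.\ (2012) has the optimal type II error exponent. Hagrass et al.\ (2024) obtained minimax separation rates for a sample-splitting relative of KFDA. Lacroix et al.\ (2026) gave exponential null bounds for a spectrally truncated version, under conditions on the spectral gaps. None of these gives the efficiency of KFDA at vanishing levels, or a limit on the efficiency of quadratic statistics as a class.

We obtain both, and they coincide. For equal sample sizes, KFDA has efficiency at least $1/(2\log2)\approx0.72$ against every alternative, whichever of the two error probabilities tends to zero. The MMD test has no positive guarantee of this kind. Our main lower bound shows that $1/(2\log 2)$ is the best guarantee for \emph{any} test whose statistic is quadratic in the sample labels. This class contains the MMD with any kernel computed from the pooled sample, as well as the energy, Cram\'er--von Mises, Anderson--Darling, Pearson, nearest-neighbor and minimal spanning tree statistics. For statistics of degree $D$, the best guarantee is an explicit constant from approximation theory, which falls short of one by a quantity of order $D^{-2}$.

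Sections~\ref{sec:def} and~\ref{sec:test} contain the definitions and the test. Section~\ref{sec:main} states the null bound, the error exponents and the lower bounds. Section~\ref{sec:disc} describes the least favorable alternatives, compares KFDA with the MMD, and shows that enlarging one of the samples can hurt. The proofs follow the conclusion.

\section{Labels, divergences and efficiency}\label{sec:def}

\subsection{Kernel and sampling scheme}

Let $\mathcal X$ be a separable metric space that carries a nonatomic Borel probability measure. Let $k$ be a measurable positive definite kernel with a separable reproducing kernel Hilbert space $\cH$, and put $\Phi(x)=k(x,\cdot)$. We use the two kernel assumptions of Harchaoui et al.\ (2008), which hold for the Gaussian kernel on $\mathbb R^d$, and one assumption on the regularization parameter.
\begin{itemize}
\item[\bf(A1)] $|k|_\infty=\sup_xk(x,x)$ is finite.
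\item[\bf(A2)] $\cH$ is dense in $L^2(Q)$ for every probability measure $Q$.
\item[\bf(B)] $\gamma_n\to0$ and $n\gamma_n\to\infty$.
\end{itemize}
No condition is placed on the eigenvalues of the covariance operators.

Fix $\rho\in(0,1/2]$ and put $\rho_1=\rho$, $\rho_2=1-\rho$. For a total sample size $n\ge2$, let $n_1=\lceil\rho n\rceil$, $n_2=n-n_1$ and $\hat\rho=n_1/n$. List the $n$ observations in uniformly random order as $Z=(Z_1,\dots,Z_n)$. Set $Y_i=1$ if $Z_i$ belongs to the first sample and $Y_i=0$ otherwise. The vector of labels $Y$ lies in
\[
\cY_n=\Big\{y\in\{0,1\}^n:\ \sum_iy_i=n_1\Big\}.
\]
Under $\mathbf H_0$ it is uniform on $\cY_n$ and independent of $Z$.

\subsection{Divergences}

For a pair $\bP=(P_1,P_2)$, write $P=\rho_1P_1+\rho_2P_2$ and $\eta=\rho_1\,dP_1/dP$. We call $\bP$ an \emph{alternative} if $P_1$ and $P_2$ are distinct and not mutually singular. Logarithms are natural. Let
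\[
h(x)=-x\log x-(1-x)\log(1-x),\qquad \psi(x)=h(\rho)+h'(\rho)(x-\rho)-h(x),
\]
so that $\psi(x)$ is the Kullback--Leibler divergence of Bernoulli$(x)$ from Bernoulli$(\rho)$. Define $g$ on $[0,1/4]$ by $g(x(1-x))=h(x)$, and set
\begin{align*}
J(\bP)&=\int\psi(\eta)\,dP=h(\rho)-\int h(\eta)\,dP,\\
G(\bP)&=\int\eta(1-\eta)\,dP=\rho_1\rho_2-\int(\eta-\rho)^2dP,\\
I(\bP)&=h(\rho)-g(G(\bP)).
\end{align*}
The quantity $J$ is the Jensen--Shannon divergence with weights $\rho_1,\rho_2$. The quantity $\rho_1\rho_2/G-1$ is the kernel-free discriminant ratio of Harchaoui et al.\ (2008, Proposition 4), multiplied by $\rho_1\rho_2$. For two pairs, we write
\[
\cK(\bQ\|\bP)=\rho_1\mathrm{KL}(Q_1\|P_1)+\rho_2\mathrm{KL}(Q_2\|P_2).
\]
In particular $J(\bP)=\cK(\bP\|(P,P))$.

\subsection{Efficiency and degree of a test}

A \emph{test} is a family $\phi=(\phi_{n,\alpha})$ of possibly randomized decision rules, such that $\phi_{n,\alpha}$ has type I error at most $\alpha$ whenever $P_1=P_2$. Fix an alternative $\bP$. Let $N_\phi(\alpha,\beta)$ be the least $N$ such that $\phi_{n,\alpha}$ has type II error at most $\beta$ for all $n\ge N$. Let $N^*(\alpha,\beta)$ be the least $n$ at which some rule of level $\alpha$ has type II error at most $\beta$. This rule may depend on $\bP$, but it must keep its level under every null distribution. The \emph{efficiency} of $\phi$ is
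\[
\eff(\phi,\bP)=\liminf_{\substack{\alpha\beta\to0\\ 0<\alpha,\beta\le1/2}}\frac{N^*(\alpha,\beta)}{N_\phi(\alpha,\beta)}.
\]
A lower bound on it covers the regimes of Bahadur ($\beta$ fixed), Hodges and Lehmann ($\alpha$ fixed) and Chernoff ($\alpha=\beta$).

A rule has \emph{degree $D$} if it rejects exactly when $S_Z(Y)>0$, where $S_Z$ is a polynomial of degree at most $D$. The coefficients of $S_Z$, including the constant term, may be arbitrary measurable functions of $Z$ and of a random variable independent of the data. A test has degree $D$ if all its rules do. In particular, the permutation test built on a polynomial statistic has the degree of that statistic.

For $D\ge2$, the constants that will appear are
\[
e_D=\max\big\{c:\ c\,\psi\le q\le\psi\text{ on }[0,1]\text{ for some polynomial $q$ of degree at most }D\big\}.
\]
We show in Lemma~\ref{lem:elem} that
\begin{equation}\label{eq:e2}
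e_2=\frac{\rho_1^2\,\log(\rho_2/\rho_1)}{(\rho_2-\rho_1)\log(1/\rho_2)}\quad\text{if }\rho<\tfrac12,
\qquad e_2=\frac1{2\log2}\quad\text{if }\rho=\tfrac12 .
\end{equation}

\section{The KFDA test}\label{sec:test}

Let $\hat\mu$ and $\hat\Sigma$ be the empirical mean and covariance operator of $\Phi(Z_1),\dots,\Phi(Z_n)$. A labeling $y\in\cY_n$ splits these points into two groups. Let $\hat\delta=\hat\delta(y)$ be the difference of the group means, and let $\hat\Sigma_W=\hat\Sigma-\hat\rho(1-\hat\rho)\,\hat\delta\otimes\hat\delta$ be the within-group covariance. The maximum kernel Fisher discriminant ratio is $n\widehat F_n(Y)$, where
\[
\widehat F_n(y)=\hat\rho(1-\hat\rho)\,\big\|(\hat\Sigma_W+\gamma_n\Id)^{-1/2}\hat\delta\big\|_{\cH}^2 .
\]

We use the well-known link between discriminant analysis and ridge regression. Put
\[
L_n(y)=\min_{c\in\mathbb R,\,f\in\cH}\ \frac1n\sum_{i=1}^n\big(y_i-c-f(Z_i)\big)^2+\gamma_n\|f\|_{\cH}^2 .
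\]
The minimum equals $\hat\rho(1-\hat\rho)-\hat\rho^2(1-\hat\rho)^2\langle\hat\delta,(\hat\Sigma+\gamma_n\Id)^{-1}\hat\delta\rangle$. Let $\bar{\mathbf K}$ be the Gram matrix of the vectors $\Phi(Z_i)-\hat\mu$. The Sherman--Morrison formula and the dual form of ridge regression give, respectively,
\begin{equation}\label{eq:ridge}
L_n(y)=\frac{\hat\rho(1-\hat\rho)}{1+\widehat F_n(y)}
=\frac1n\,(y-\hat\rho\mathbf 1)^T\Big(\Id+\frac{\bar{\mathbf K}}{n\gamma_n}\Big)^{-1}(y-\hat\rho\mathbf 1).
\end{equation}

Limiting null distributions give no control at very small levels, so we calibrate the ratio exactly. The \emph{KFDA test} rejects when $p_n\le\alpha$, where
\[
p_n=\binom n{n_1}^{-1}\#\big\{y\in\cY_n:\ \widehat F_n(y)\ge\widehat F_n(Y)\big\}.
\]
By \eqref{eq:ridge}, this test has degree $2$. The studentized ratio is treated in Section~\ref{sec:stud}.

\section{Main results}\label{sec:main}

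\subsection{Tail under the null hypothesis}

\begin{theo}\label{th:null}
For every pooled sample, every $\gamma_n>0$ and every $s\in(0,1/4]$,
\[
\#\{y\in\cY_n:\ L_n(y)\le s\}\le\det\big(\Id+\gamma_n^{-1}\hat\Sigma\big)^{1/2}e^{ng(s)} .
\]
Consequently,
\[
p_n\le\bar p_n:=\binom n{n_1}^{-1}\det\big(\Id+\gamma_n^{-1}\hat\Sigma\big)^{1/2}\exp\big\{n\,g(L_n(Y))\big\}.
\]
\end{theo}

Thus $\bar p_n$ is a valid $p$-value for every sample size, and it requires no resampling. The logarithm of the determinant is at most $|k|_\infty/\gamma_n$. Under (A1) and (B) we therefore have, with a deterministic remainder,
\begin{equation}\label{eq:pbar}
n^{-1}\log\bar p_n\le g(L_n(Y))-h(\rho)+o(1).
\end{equation}

\subsection{Error exponents against fixed alternatives}

The next theorem shows that \eqref{eq:pbar} loses nothing on the exponential scale.

\begin{theo}\label{th:exp}
Assume (A1), (A2) and (B). Let $P_1$ and $P_2$ be nonatomic.
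\begin{itemize}
\item[(a)] $-n^{-1}\log p_n\to I(\bP)$ in probability.
\item[(b)] Let $\bP$ be an alternative, let $r>0$, and let $\beta_n$ be the type II error of the KFDA test at level $e^{-nr}$. Then
\[
-n^{-1}\log\beta_n\to\inf\{\cK(\bQ\|\bP):\ I(\bQ)\le r\}.
\]
\end{itemize}
\end{theo}

The exact Bahadur slope of KFDA is thus $2I(\bP)$ for every kernel, while the best possible slope is $2J(\bP)$. The comparison of $I$ with $J$ gives a guarantee in which atoms are allowed.

\begin{theo}\label{th:eff}
Assume (A1), (A2) and (B). For every alternative $\bP$,
\[
\eff(\mathrm{KFDA},\bP)\ge e_2 .
\]
In particular, when $\rho=1/2$, no test needs asymptotically fewer observations than KFDA by a factor greater than $2\log2$.
\end{theo}

The proofs show that Theorems~\ref{th:exp} and~\ref{th:eff} also hold with $\bar p_n$ in place of $p_n$.

\subsection{Lower bounds for polynomial statistics}

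Fix a nonatomic probability measure $P$ and, for each $M$, a partition of $\mathcal X$ into $M$ cells of mass $1/M$. Let
\[
\cV_M=\Big\{u\in(0,1)^M:\ \sum_ju_j=M\rho\Big\}.
\]
For $u\in\cV_M$, let $\bP_u$ be the pair with mixture $P$ and with $\eta=u_j$ on the $j$th cell. We write $J(u)$, $G(u)$ and $I(u)$ for its divergences. A \emph{rearrangement of order $l$} of $u$ is a vector of $\cV_{lM}$ obtained by repeating each coordinate $l$ times and permuting the result. It has the same mixture as $u$ and the same distribution of likelihood ratios.

If $r<I(u)$, the KFDA test at level $e^{-nr}$ detects every rearrangement of $u$. No quadratic rule goes further, even when it is given $P$ and $u$.

\begin{theo}\label{th:quad}
Let $u\in\cV_M$ be nonconstant and let $r>I(u)$. There is an integer $l$ with the following property. No sequence of rules of degree $2$, with type I error at most $e^{-nr}$ under $(P,P)$, has power tending to one against all the rearrangements of order $l$ of $u$.
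\end{theo}

Thus KFDA is optimal among quadratic tests for each of these distributions of the likelihood ratio separately. For higher degrees, we determine the best guarantee over all alternatives.

\begin{theo}\label{th:deg}
Let $D\ge2$.
\begin{itemize}
\item[(a)] Some test of degree $D$ has efficiency at least $e_D$ against every alternative.
\item[(b)] For every $c>e_D$, there is a finite set of alternatives such that every test of degree $D$ has efficiency at most $c$ against one of them.
\end{itemize}
Hence
\[
\max_{\phi\text{ of degree }D}\ \inf_{\bP}\ \eff(\phi,\bP)=e_D ,
\]
and under (A1), (A2) and (B) the KFDA test attains this maximum for $D=2$.
\end{theo}

\begin{prop}\label{pr:eD}
There is $c_\rho>0$ such that, for all $D\ge2$,
\[
\frac{c_\rho}{D^2}\le1-e_D\le\frac8{\rho(D-1)^2}.
\]
Moreover, $e_D\le36\,\rho D^2\log\{1/(\rho D^2)\}$ whenever $\rho D^2\le1/e$.
\end{prop}

No test of bounded degree is therefore fully efficient. As $\rho\to0$, a degree of order $\rho^{-1/2}$ is necessary and sufficient for a guarantee bounded away from zero. When $\rho=1/2$, the symmetry $x\mapsto1-x$ gives $e_3=e_2$, so improving on KFDA requires degree at least four.

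\section{Discussion}\label{sec:disc}

\subsection{Most and least favorable alternatives}

Since $g$ is strictly concave, $I(\bP)=J(\bP)$ exactly when $\eta(1-\eta)$ is constant $P$-almost everywhere. KFDA then has the optimal Bahadur slope.

At the other extreme, let $P_2$ be uniform on $[0,1]$ and $P_1$ uniform on $[\epsilon,1]$. Then $\eta=0$ on a set of mass $\rho_2\epsilon$, and $\eta=\rho+O(\epsilon)$ elsewhere. As $\epsilon\to0$,
\[
J\sim\rho_2\epsilon\,\psi(0),\qquad I\sim\rho_2\epsilon\,\rho^2g'(\rho_1\rho_2),\qquad I/J\to e_2 .
\]
A small hole in the support of the smaller sample is thus asymptotically least favorable.

\subsection{Comparison with the Maximum Mean Discrepancy}

Both the normalization by the covariance and the decay of the regularization are needed for a positive guarantee.

\begin{prop}\label{pr:mmd}
Assume (A1) and (A2). Let $\phi$ be the permutation test based on $\|\hat\delta\|_{\cH}^2$, or the KFDA test with a fixed $\gamma>0$. Then $\inf_{\bP}\eff(\phi,\bP)=0$.
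\end{prop}

This does not contradict Zhu et al.\ (2021), since the loss occurs as the level tends to zero.

\subsection{Unequal sample sizes}

Fix distinct nonatomic $P_1,P_2$ with $\chi^2=\int(dP_1/dP_2-1)^2dP_2<\infty$, and let $\rho\to0$. The variance $V$ of $\eta$ under $P$ is at most $\rho^2\chi^2$. By concavity of $g$,
\[
I(\bP)/\rho\le V g'(\rho_1\rho_2-V)/\rho\le(1+o(1))\,\chi^2\rho\log(1/\rho)\to0 .
\]
The left side is the exponent of the $p$-value per observation of the first sample. It is positive at $\rho=1/2$. Hence, when the second sample is large enough, discarding most of it makes the KFDA $p$-value exponentially smaller. This is a two-sample counterpart of the poor behavior of the chi-square test at small levels (Hoeffding, 1965; Quine and Robinson, 1985). Since $e_2\sim\rho\log(1/\rho)$, Theorem~\ref{th:deg} shows that no other quadratic statistic has a guarantee bounded away from zero either.

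\subsection{The studentized ratio}\label{sec:stud}

Harchaoui et al.\ (2008) work with
\[
\widehat T_n=\frac{n\widehat F_n-d_1(\hat\Sigma_W)}{\sqrt2\,d_2(\hat\Sigma_W)},\qquad
d_j(\Sigma)^j=\mathrm{Tr}\big[\{\Sigma(\Sigma+\gamma_n\Id)^{-1}\}^j\big].
\]
For a nonatomic alternative, its permutation $p$-value also satisfies Theorem~\ref{th:exp}(a). Indeed, $d_1(\hat\Sigma_W)\le|k|_\infty/\gamma_n=o(n)$, and interlacing gives $0\le d_2(\hat\Sigma)^2-d_2(\hat\Sigma_W)^2\le1$ for every labeling. Moreover $d_2(\hat\Sigma)\to\infty$ in probability, because the covariance operator of $P$ has infinite rank by (A2). It follows that, uniformly in $y$,
\[
\sqrt2\,d_2(\hat\Sigma)\,\widehat T_n(y)/n=(1+o_P(1))\widehat F_n(y)+o_P(1).
\]
The set $\{y:\widehat T_n(y)\ge\widehat T_n(Y)\}$ therefore lies between two sets of the form $\{y:L_n(y)\le L_n(Y)\pm o_P(1)\}$. The proof of Theorem~\ref{th:exp}(a) applies to both.

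\section{Conclusion}

With equal sample sizes, KFDA can be improved by a factor of $2\log2$ and by no more. No quadratic statistic improves its guarantee, and the best guarantee at degree $D$ is exactly $e_D$. These statements concern fixed alternatives and vanishing error probabilities, and the convergence is not claimed to be uniform over alternatives. The lower bounds allow any use of the pooled sample. They do not cover procedures that use the labels to choose a kernel or a subsample, or that take a maximum over several statistics.

\section{Proof of some preliminary results}

Put $w(x)=\psi(x)/(x-\rho)^2$. By Taylor's formula,
\begin{equation}\label{eq:w}
w(x)=\int_0^1(1-s)\Big(\frac1{z_s}+\frac1{1-z_s}\Big)ds,\qquad z_s=(1-s)\rho+sx .
\end{equation}
Hence $w$ is positive, continuous and convex on $[0,1]$. Let $\epsilon_D$ be the minimum of $\|1-\tilde q/w\|_\infty$ over polynomials $\tilde q$ of degree at most $D-2$. Then $0<\epsilon_D<1$, since $w$ is positive and is not a polynomial. A polynomial $q$ with $0\le q\le\psi$ has a double zero at $\rho$. Dividing it by $(x-\rho)^2$ and rescaling shows that
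\begin{equation}\label{eq:eps}
e_D=\frac{1-\epsilon_D}{1+\epsilon_D},\qquad e_2=\frac{\min w}{\max w}.
\end{equation}

The first lemma collects elementary facts. The value of $\min w$ goes back to Hoeffding (1963). For $\rho=1/2$, the two-sided comparison of $J$ with the variance of $\eta$ is due to Tops{\o}e (2000).

\begin{lem}\label{lem:elem}
The function $g$ is increasing and strictly concave. Formula \eqref{eq:e2} holds, and $e_2J\le I\le J$.
\end{lem}

\begin{proof}
With $t=1-2x$, we have $g'((1-t^2)/4)=2\,\mathrm{artanh}(t)/t$. This is positive and increasing in $t\ge0$, which proves the first claim. Jensen's inequality then gives $I\le J$.

Let $\theta=g'(\rho_1\rho_2)$, so that $\theta(1-2\rho)=h'(\rho)$. The tangent inequality $h(x)\le h(\rho)+\theta\{x(1-x)-\rho_1\rho_2\}$ is the same as $\psi(x)\ge\theta(x-\rho)^2$. Also $w(1-\rho)=\theta$. Thus $\min w=\theta$.

By convexity, $\max w$ is the larger of $w(0)=\rho_1^{-2}\log(1/\rho_2)$ and $w(1)=\rho_2^{-2}\log(1/\rho_1)$. The function $\rho\mapsto\rho^2\log\rho-(1-\rho)^2\log(1-\rho)$ vanishes at $0$ and $1/2$, and has second derivative $2\log(\rho_1/\rho_2)\le0$ in between. It is therefore nonnegative, so $\max w=w(0)$. This proves \eqref{eq:e2}. Finally, by concavity,
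\[
I\ge\theta(\rho_1\rho_2-G)=\theta\int(\eta-\rho)^2dP\ge\theta J/w(0)=e_2J.\qedhere
\]
\end{proof}

We next control type II errors. Let $\ell(y,t)$ be the square loss $(y-t)^2$ or the logistic loss $\log(1+e^t)-yt$. Put
\[
R(f,\bQ)=\rho_1\!\int\ell(1,f)\,dQ_1+\rho_2\!\int\ell(0,f)\,dQ_2,\qquad
\widehat R_n(f)=\frac1n\sum_i\ell(Y_i,f(Z_i)).
\]
Let $\mathcal F$ be a vector space of bounded measurable functions that is dense in $L^2(Q)$ for every $Q$. The risk is continuous in $L^2(\rho_1Q_1+\rho_2Q_2)$. Hence $R^*(\bQ)=\inf_{f\in\mathcal F}R(f,\bQ)$ equals $G(\bQ)$ for the square loss and $h(\rho)-J(\bQ)$ for the logistic loss. In particular, $G$ is concave.

Fix $\bP$ and let $\cB_b=\{\bQ:\cK(\bQ\|\bP)\le b\}$. Viewed as a set of densities in $L^1(P_1)\times L^1(P_2)$, it is convex, closed and uniformly integrable, hence weakly compact. As an infimum of weakly continuous functions, $R^*$ is weakly upper semicontinuous. So the minima
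\[
\underline J(b)=\min_{\cB_b}J,\qquad\underline I(b)=\min_{\cB_b}I
\]
are attained. Since the sets $\cB_b$ decrease to $\{\bP\}$, we also have $\underline J(b)\to J(\bP)$ as $b\downarrow0$.

\begin{lem}\label{lem:witness}
Let $b>0$ and $s>\max_{\cB_b}R^*$. There is $f\in\mathcal F$ such that, under $\bP$, the event $\{\widehat R_n(f)\ge s\}$ has probability at most $e^{-nb}$ for all large $n$.
\end{lem}

\begin{proof}
The risk is convex and continuous in $f$, and affine and weakly continuous in $\bQ$. The minimax theorem (Sion, 1958) gives one $f\in\mathcal F$ with $s'=\max_{\cB_b}R(f,\cdot)<s$. Let
\[
\Lambda(t)=\rho_1\log\int e^{t\ell(1,f)}dP_1+\rho_2\log\int e^{t\ell(0,f)}dP_2 .
\]
The corresponding exponentially tilted pair $\bQ_t$ satisfies $R(f,\bQ_t)=\Lambda'(t)$ and $\cK(\bQ_t\|\bP)=t\Lambda'(t)-\Lambda(t)$.

We claim that $ts-\Lambda(t)>b$ for some $t>0$. If $\Lambda'\le s'$ on $[0,\infty)$, any large $t$ will do. Otherwise, since $\Lambda'(0)\le s'$, some $t>0$ has $s'<\Lambda'(t)\le s$. Then $\bQ_t\notin\cB_b$, and $ts-\Lambda(t)\ge\cK(\bQ_t\|\bP)>b$. Since $|n_1-\rho n|<1$, Chernoff's inequality bounds the probability by $\exp\{-n(ts-\Lambda(t))+O(1)\}$.
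\end{proof}

For $0<c\le1$, say that a test has property $(\mathrm E_c)$ if the following holds. For every alternative $\bP$, every $b>0$ and every $r\in(0,c\underline J(b))$, its type II error is at most $e^{-nb}$ for all large $n$, simultaneously at all levels $\alpha\ge e^{-nr}$.

\begin{lem}\label{lem:part}
Some test has property $(\mathrm E_1)$. For each $D\ge2$, some test of degree $D$ has property $(\mathrm E_{e_D})$.
\end{lem}

\begin{proof}
We use growing partitions, as in Tusn\'ady (1977). Let $\Pi_n$ be the partition generated by the first $\lfloor\frac12\log_2n\rfloor$ sets of a countable base of $\mathcal X$. It has at most $\sqrt n$ cells. The functions that are constant on the cells of some $\Pi_n$ form a space $\mathcal F$ as above, by martingale convergence.

Let $N_j$ be the number of observations in the $j$th nonempty cell, and let $\bar y_j$ be the proportion of ones among their labels. Take $q$ with $c\psi\le q\le\psi$, and use the permutation test based on
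\[
S_q(y)=n^{-1}\sum_jN_j\,q(\bar y_j).
\]
If $q$ is a polynomial of degree at most $D$, the test has degree $D$.

We have $S_\psi(y)=h(\rho)-n^{-1}\sum_jN_jh(\bar y_j)+O(1/n)$. Also $\binom Nm\le e^{Nh(m/N)}$, and there are at most $(n+1)^{\sqrt n}$ vectors of cell counts. Thus at most a fraction $e^{-nt+o(n)}$ of $\cY_n$ satisfies $S_\psi\ge t$, uniformly in $Z$ and $t$. As $S_q\le S_\psi$, the $p$-value is at most $\exp\{-nS_q(Y)+o(n)\}$.

For the logistic loss, any fixed $f\in\mathcal F$ and large $n$, we have $n^{-1}\sum_jN_jh(\bar Y_j)\le\widehat R_n(f)$. Hence $S_q(Y)\ge c\{h(\rho)-\widehat R_n(f)\}-O(1/n)$. Lemma~\ref{lem:witness}, with $h(\rho)-\underline J(b)<s<h(\rho)-r/c$, now gives $(\mathrm E_c)$. Take $q=\psi$ for the first claim and an optimal polynomial for the second.
\end{proof}

We will use the standard change of measure bound. Suppose that $\cK(\bQ\|\bP)<\infty$, and that events $A_n$ have probability bounded away from zero under $\bQ$, along some sequence of sample sizes tending to infinity. The law of large numbers for the log-likelihood ratio gives, along this sequence,
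\begin{equation}\label{eq:com}
\mathbb P_{\bP}(A_n)\ge\exp\{-n\cK(\bQ\|\bP)-o(n)\}.
\end{equation}

\begin{lem}\label{lem:size}
Let $\phi$ be a test and $\bP$ an alternative.
\begin{itemize}
\item[(a)] If $\phi$ has property $(\mathrm E_c)$, then $\eff(\phi,\bP)\ge c$.
\item[(b)] If the type II error of $\phi_{n,e^{-nr}}$ does not tend to zero, then $\eff(\phi,\bP)\le r/J(\bP)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take a sequence of pairs $(\alpha,\beta)\in(0,1/2]^2$ with $\alpha\beta\to0$, and rules attaining $N^*=N^*(\alpha,\beta)$. This size is finite by Lemma~\ref{lem:part}. Let $\kappa>0$ be the mass of $P_1\wedge P_2$ and put $Q_0=(P_1\wedge P_2)/\kappa$. For $a=1,2$ we have $P_a\le P/\rho$ and $Q_0\le P_a/\kappa$. Therefore $\alpha\ge\rho^{N^*}/2$ and $\beta\ge\kappa^{N^*}/2$. It follows that $N^*\to\infty$. After passing to a subsequence, we may assume that
\[
\log(1/\alpha)/N^*\to r,\qquad\log(1/\beta)/N^*\to b,\qquad 0\le r,b<\infty .
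\]
Fix $\lambda>1/c$. We claim that some $b'>b/\lambda$ satisfies $c\underline J(b')>r/\lambda$.

Suppose first that $b=0$. The rules reject with probability at least $1/2$ under $\bP$, so \eqref{eq:com} gives $r\le\cK(\bP\|(P,P))=J(\bP)$. As $J(\bP)>0$, any small $b'>0$ will do.

Suppose next that $b>0$. Take $b'\in(b/\lambda,b)$ and $\bQ\in\cB_{b'}$ with $J(\bQ)=\underline J(b')$. By \eqref{eq:com}, the rules accept with probability tending to zero under $\bQ$. Since $\alpha\le1/2$, this forces $Q_1\ne Q_2$, so $J(\bQ)>0$. A second application of \eqref{eq:com} gives $r\le J(\bQ)$. The claim follows.

Choose $r'$ with $r/\lambda<r'<c\underline J(b')$. Far enough along the subsequence, every $n\ge\lambda N^*$ satisfies $e^{-nr'}\le\alpha$ and $e^{-nb'}\le\beta$. Property $(\mathrm E_c)$ then gives $N_\phi\le\lceil\lambda N^*\rceil$. Let $\lambda\downarrow1/c$.

(b) For some $\beta\in(0,1/2]$ and infinitely many $n$, we have $N_\phi(e^{-nr},\beta)>n$. A test with property $(\mathrm E_1)$ shows that $N^*(e^{-nr},\beta)\le(1+o(1))\,nr/J(\bP)$.
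\end{proof}

\section{Proof of Theorems \ref{th:null}--\ref{th:eff}}

\begin{proof}[Proof of Theorem~\ref{th:null}]
We integrate against a Gaussian process, a device familiar from regret bounds for online prediction (Kakade et al., 2005). Let $\theta=g'(s)$. Let $W$ be a Gaussian vector with mean $\hat\rho\mathbf 1$ and covariance $\bar{\mathbf K}/(2\theta n\gamma_n)$. The matrix $\bar{\mathbf K}/n$ has the same nonzero eigenvalues as $\hat\Sigma$. By \eqref{eq:ridge}, for $y\in\cY_n$,
\[
e^{-\theta nL_n(y)}=\det(\Id+\gamma_n^{-1}\hat\Sigma)^{1/2}\ \E\,e^{-\theta\|y-W\|^2}.
\]
For every real $t$, the Gibbs variational formula and the concavity of $g$ give
\begin{align*}
\log\big(e^{-\theta t^2}+e^{-\theta(1-t)^2}\big)
&=\max_{0\le a\le1}\big\{h(a)-\theta a(1-a)-\theta(t-a)^2\big\}\\
&\le\max_{0\le s'\le1/4}\{g(s')-\theta s'\}=g(s)-\theta s .
\end{align*}
The sum of $e^{-\theta\|y-W\|^2}$ over $\{0,1\}^n$ factorizes over the coordinates, and is thus at most $e^{n(g(s)-\theta s)}$. Each $y$ with $L_n(y)\le s$ contributes at least $e^{-\theta ns}$ to $\sum_ye^{-\theta nL_n(y)}$. This proves the first bound. Take $s=L_n(Y)$ for the second.
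\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Let $b>0$ and $0<r<\underline I(b)$. Choose $s>\max_{\cB_b}G$ with $h(\rho)-g(s)>r$. Apply Lemma~\ref{lem:witness} to the square loss and $\mathcal F=\cH$. Outside an event of probability at most $e^{-nb}$, we have $L_n(Y)\le s+\gamma_n\|f\|_{\cH}^2$. By \eqref{eq:pbar}, for large $n$,
\begin{equation}\label{eq:typeII}
\mathbb P_{\bP}\big(\bar p_n>e^{-nr}\big)\le e^{-nb}.
\end{equation}
Since $\underline I\ge e_2\underline J$ by Lemma~\ref{lem:elem}, the test has property $(\mathrm E_{e_2})$. Lemma~\ref{lem:size}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Write $G=G(\bP)$.

\emph{Step 1: $L_n(Y)\to G$ in probability.} Evaluating the objective at a fixed $f\in\cH$ close to $\eta$ in $L^2(P)$ gives $L_n(Y)\le G+o_P(1)$. For the converse, let $\xi_i=Y_i-\eta(Z_i)$. With the optimal intercept, the $i$th residual is $t_i=Y_i-\hat\rho-\langle f,\Phi(Z_i)-\hat\mu\rangle$. Use $t_i^2\ge2\xi_it_i-\xi_i^2$ and minimize over $f$ to get
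\[
L_n(Y)\ge\frac1n\sum_i\big\{2\xi_i(Y_i-\hat\rho)-\xi_i^2\big\}
-\frac1{\gamma_n}\Big\|\frac1n\sum_i\xi_i\big(\Phi(Z_i)-\hat\mu\big)\Big\|_{\cH}^2 .
\]
Since $\rho_1(1-\eta)\,dP_1=\rho_2\eta\,dP_2$, the averages of $\xi_i$ and of $\xi_i\Phi(Z_i)$ have means $O(1/n)$. Up to the order of their terms, they are averages of independent bounded variables, so they are $O_P(n^{-1/2})$. The last term is thus $O_P(1/(n\gamma_n))$. The first term tends to $2G-G=G$.

\emph{Step 2: proof of (a).} Step 1 and \eqref{eq:pbar} give $n^{-1}\log\bar p_n\le-I(\bP)+o_P(1)$. If $G=0$, the reverse inequality follows from $p_n\ge\binom n{n_1}^{-1}$.

Otherwise, take $a\in(0,\rho)$ with $a(1-a)<G$. As $P$ is nonatomic, there is a set $A$ with $P(A)=(\rho-a)/(1-2a)$. Let $\zeta=a+(1-2a)\mathbf 1_A$, so that $\int\zeta\,dP=\rho$. Choose $f\in\cH$ such that
\[
s:=\big(\sqrt{a(1-a)}+\|f-\zeta\|_{L^2(P)}\big)^2<G .
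\]
Let $N$ be the number of observations in $A$. Consider the labelings in $\cY_n$ with $\lfloor(1-a)N\rfloor$ ones in $A$. Their proportion of ones outside $A$ is $a+o_P(1)$. By Stirling's formula, there are $\exp\{nh(a)+o_P(n)\}$ of them.

All of these labelings satisfy $n^{-1}\sum_i(y_i-\zeta(Z_i))^2=a(1-a)+o_P(1)$. By the triangle inequality they satisfy $L_n(y)\le s+o_P(1)$, uniformly. With probability tending to one they are therefore all counted in $p_n$. So $n^{-1}\log p_n\ge h(a)-h(\rho)-o_P(1)$. Let $a(1-a)\uparrow G$.

\emph{Step 3: proof of (b).} Let $B$ be the infimum in the statement. If $0<b<B$, then $\underline I(b)>r$, and \eqref{eq:typeII} gives $\beta_n\le e^{-nb}$ for large $n$.

Conversely, let $\cK(\bQ\|\bP)<\infty$ and $I(\bQ)<r$. Then $Q_1$ and $Q_2$ are nonatomic. By (a), the test accepts with probability tending to one under $\bQ$. By \eqref{eq:com}, $\beta_n\ge\exp\{-n\cK(\bQ\|\bP)-o(n)\}$.

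It remains to allow $I(\bQ)=r$. Take $Q_0$ as in the proof of Lemma~\ref{lem:size}, and let $\bQ^\epsilon=(1-\epsilon)\bQ+\epsilon(Q_0,Q_0)$. Concavity of $G$ gives $I(\bQ^\epsilon)<r$. Convexity of $\cK$ gives $\cK(\bQ^\epsilon\|\bP)\le\cK(\bQ\|\bP)+\epsilon\log(1/\kappa)$. Let $\epsilon\to0$.
\end{proof}

\section{Proof of Theorems \ref{th:quad} and \ref{th:deg}}

The main step turns a sequence of rules, whose coefficients depend arbitrarily on the pooled sample, into one polynomial in $M$ variables. Let $\mathcal E_M$ be the hyperplane $\{x\in\mathbb R^M:\sum_jx_j=M\rho\}$. For $r>0$, the set $\mathcal C_r=\{v\in\cV_M:J(v)<r\}$ is nonempty, open in $\mathcal E_M$, and invariant under permutations.

\begin{prop}\label{pr:red}
Let $U\subset\cV_M$ be finite and nonempty. Suppose that a sequence of rules of degree $D$ has type I error at most $e^{-nr}$ under $(P,P)$, and power tending to one against $\bP_u$ for each $u\in U$. Then there is a polynomial $\Gamma$ of degree at most $D$, not identically zero on $\mathcal E_M$, such that
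\[
\Gamma\ge0\ \text{ on }U,\qquad\Gamma\le0\ \text{ on }\mathcal C_r .
\]
\end{prop}

\begin{proof}
Any auxiliary randomization is regarded as part of $Z$. It does not affect the computations below.

\emph{Step 1: averaging within cells.} Fix a value $z$ of $Z$, with $N_j$ points in the $j$th cell. For an integer vector $m$ with $0\le m_j\le N_j$ and $\sum_jm_j=n_1$, let $\cY(m)$ be the set of labelings with $m_j$ ones in the $j$th cell. A multilinear monomial with $s_j$ variables in the $j$th cell has average $\prod_j\binom{m_j}{s_j}/\binom{N_j}{s_j}$ over $\cY(m)$. Hence the average of $S_z$ over $\cY(m)$ is a polynomial $\Gamma_z(m)$ of degree at most $D$.

Suppose that all the ratios $m_j/N_j$ lie in $[\delta,1-\delta]$. Lemma~\ref{lem:anti} in the appendix gives $c_0=c_0(D,\delta)>0$ such that:
\begin{itemize}
\item if $\Gamma_z(m)>0$, the rule rejects on at least a fraction $c_0$ of $\cY(m)$;
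\item if $\Gamma_z(m)\le0$, the rule accepts on at least a fraction $c_0$ of $\cY(m)$.
\end{itemize}

\emph{Step 2: one pooled sample that serves all the hypotheses.} Under $\bP_u$, the pair $(Z,Y)$ has a density with respect to the product of $P^{\otimes n}$ and counting measure. For fixed $z$, this density is constant on $\cY(m)$, and its sum over $\cY(m)$ is
\[
\omega_u(z,m)=\frac{\prod_j\mathrm{bin}(m_j;N_j,u_j)}{\mathrm{bin}(n_1;n,\rho)},
\]
where $\mathrm{bin}$ denotes the binomial probability function. Define
\[
E_n=\Big\{z:\max_j|N_j-n/M|\le2\sqrt n\Big\},\qquad
\mathcal M_u=\Big\{m:\sum_jm_j=n_1,\ \max_j|m_j-nu_j/M|\le\sqrt n\Big\}.
\]
Chebyshev's inequality gives $P^{\otimes n}(E_n)\ge3/4$.

Let $z\in E_n$ and $m\in\mathcal M_u$. Then $|m_j-N_ju_j|\le3\sqrt n$. By the de Moivre--Laplace theorem, each binomial probability in $\omega_u$ is of order $n^{-1/2}$. The set $\mathcal M_u$ has order $n^{(M-1)/2}$ elements. Thus $\sum_{m\in\mathcal M_u}\omega_u(z,m)\ge c_1>0$ for all large $n$, uniformly on $E_n$. By Step 1, the type II error at $\bP_u$ is at least
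\[
c_0c_1\,P^{\otimes n}\{z\in E_n:\ \Gamma_z\le0\text{ on }\mathcal M_u\}.
\]
This last probability therefore tends to zero for each $u\in U$.

By Markov's inequality, the set of $z$ at which the rule rejects on more than a fraction $4e^{-nr}$ of $\cY_n$ has $P^{\otimes n}$-measure at most $1/4$. Hence, for all large $n$, there is $z_n\in E_n$ such that:
\begin{itemize}
\item[(i)] at $z_n$, the rule rejects on at most a fraction $4e^{-nr}$ of $\cY_n$;
\item[(ii)] for each $u\in U$, the polynomial $\Gamma_{z_n}$ is positive at some point of $\mathcal M_u$.
\end{itemize}

\emph{Step 3: passing to the limit.} For $x\in\mathcal E_M$, put
\[
\Gamma_n(x)=\Gamma_{z_n}\Big(\frac nM\,x+\frac{n_1-\rho n}M\,\mathbf 1\Big).
\]
By (ii), each $u\in U$ is the limit of points $u_n\in\mathcal E_M$ with $\Gamma_n(u_n)>0$. In particular, $\Gamma_n$ is not zero.

Now fix $v\in\mathcal C_r$. Choose integer vectors $m=nv/M+O(1)$ with $\sum_jm_j=n_1$, and let $v_n\to v$ be the corresponding points of $\mathcal E_M$. At $z_n$, Stirling's formula gives
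\[
\frac{\#\cY(m)}{\#\cY_n}=\binom n{n_1}^{-1}\prod_j\binom{N_j}{m_j}=e^{-nJ(v)+o(n)} .
\]
As $J(v)<r$, property (i) and Step 1 force $\Gamma_n(v_n)\le0$ for all large $n$.

The polynomials of degree at most $D$ on $\mathcal E_M$ form a finite-dimensional space. Normalize each $\Gamma_n$ to have norm one, and extract a convergent subsequence. The convergence is locally uniform, so the limit $\Gamma$ has the required properties.
\end{proof}

We now symmetrize, in the manner of Minsky and Papert (1969). Suppose that $U$ is invariant under permutations, and let $\bar\Gamma$ be the average of $\Gamma$ over all permutations of the coordinates. Then
\begin{equation}\label{eq:sym}
\bar\Gamma\ge0\ \text{ on }U,\qquad\bar\Gamma\le0\ \text{ on }\mathcal C_r,\qquad\bar\Gamma\not\equiv0\ \text{ on }\mathcal E_M .
\end{equation}
For the last assertion, note that $\bar\Gamma$ is an average of nonpositive terms on $\mathcal C_r$. If it vanished there, $\Gamma$ would vanish on this open set, and hence on $\mathcal E_M$.

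\begin{proof}[Proof of Theorem~\ref{th:quad}]
Choose $a\in(0,\rho)$ with $a(1-a)<G(u)$ and $h(\rho)-h(a)<r$. This is possible because $G(u)>0$ and $r>h(\rho)-g(G(u))$. For each $l$, there is $v\in\cV_{lM}$ whose coordinates all equal $a$ or $1-a$, except for at most one, which lies between these values. As $l\to\infty$, we have $G(v)\to a(1-a)$ and $J(v)\to h(\rho)-h(a)$. Fix $l$ such that $G(v)<G(u)$ and $J(v)<r$. Let $U$ be the set of rearrangements of order $l$ of $u$.

If the conclusion failed, we would obtain $\bar\Gamma$ of degree at most $2$ on $\mathcal E_{lM}$ satisfying \eqref{eq:sym}. A symmetric polynomial of degree at most $2$ on this hyperplane is an affine function of $G$. This affine function is nonpositive at $G(v)$ and at $G(\rho\mathbf 1)=\rho_1\rho_2$. It is nonnegative at $G(u)$, which lies strictly between them. It therefore vanishes identically, contradicting \eqref{eq:sym}.
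\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:deg}]
Part (a) follows from Lemmas~\ref{lem:part} and~\ref{lem:size}(a).

For part (b), let $\pi_i(x)=\sum_jx_j^i$ and $T=(\pi_2,\dots,\pi_D)$. Lemma~\ref{lem:match} in the appendix provides $M$ and $u,v\in\cV_M$, each with at least $D$ distinct coordinates, such that $T(u)=T(v)$ and $J(v)<cJ(u)$. Choose $r$ with $J(v)<r<cJ(u)$.

By the Vandermonde determinant, $(\pi_1,\dots,\pi_D)$ has a Jacobian of rank $D$ at $u$ and at $v$. So the restriction of $T$ to $\cV_M$ is a submersion at both points. It follows that the images under $T$ of $\mathcal C_r$ and of $\{x\in\cV_M:J(x)>r/c\}$ contain a common open cube. In this cube, take a product grid $B$ with $D+1$ points on each side. Let $U$ be a finite set, invariant under permutations, with $T(U)=B$ and $J>r/c$ on $U$.

Let $\phi$ be a test of degree $D$, and suppose that $\phi_{n,e^{-nr}}$ has power tending to one against every element of $U$. We obtain $\bar\Gamma$ as in \eqref{eq:sym}. By Newton's identities, $\bar\Gamma=H\circ T$ on $\mathcal E_M$ for a polynomial $H$ of degree at most $D$. Each point of $B$ has a preimage in $U$ and a preimage in $\mathcal C_r$, so $H$ vanishes on $B$. Then $H\equiv0$, contradicting \eqref{eq:sym}.

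The power therefore fails to tend to one at some $u'\in U$. By Lemma~\ref{lem:size}(b), $\eff(\phi,\bP_{u'})\le r/J(u')<c$.
\end{proof}

\appendix
\section{Technical lemmas}

The first lemma is a standard type of consequence of a logarithmic Sobolev inequality; see O'Donnell (2014, Chapter 9) for the analogue on the cube. We use the following result of Lee and Yau (1998, Theorem 5). For the uniform measure on the binary vectors of length $N$ with $m$ ones, where $0<m<N$, every function $f$ satisfies
\begin{equation}\label{eq:LY}
\mathrm{Ent}(f^2)\le C\log\Big(\frac{N^2}{m(N-m)}\Big)\,\frac1N\sum_{i<i'}\E\big(f^{ii'}-f\big)^2 .
\end{equation}
Here $C$ is universal, $\mathrm{Ent}(f^2)=\E f^2\log f^2-\E f^2\log\E f^2$, and $f^{ii'}$ is $f$ composed with the exchange of coordinates $i$ and $i'$.

\begin{lem}\label{lem:anti}
Let $y$ be uniform on $\cY(m)$, where $\delta\le m_j/N_j\le1-\delta$ for all $j$. Let $S$ be a polynomial of degree at most $D$. Each of the events $\{S\ge\E S\}$ and $\{S\le\E S\}$ has probability at least $c_0(D,\delta)>0$.
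\end{lem}

\begin{proof}
Define the self-adjoint operator $\mathcal Lf=\sum_jN_j^{-1}\sum_{i<i'}(f-f^{ii'})$, where the inner sum runs over pairs in the $j$th cell. The cells are independent. By \eqref{eq:LY} and the tensorization of entropy, $\mathrm{Ent}(f^2)\le C_\delta\,\E[f\mathcal Lf]$.

Let $y^A=\prod_{i\in A}y_i$, and let $A_j$ be the part of $A$ in the $j$th cell, of size $s_j$. Since the labels in this cell sum to $m_j$,
\[
\mathcal Ly^A=\sum_j\frac{s_j(N_j-s_j+1)}{N_j}\,y^A-\sum_j\frac{m_j-s_j+1}{N_j}\sum_{i\in A_j}y^{A\setminus\{i\}} .
\]
Thus $\mathcal L$ preserves the polynomial functions of degree at most $D$. Its action is triangular with respect to the degree, so its eigenvalues on this space are at most $D$.

We may assume that $S$ is not constant. Let $f$ be $S-\E S$, normalized so that $\E f^2=1$. Then $\E f^2\log f^2\le C_\delta D$. Jensen's inequality for the probability measure with density $f^2$ gives
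\[
\E|f|\ge\exp\{-\E f^2\log|f|\}\ge e^{-C_\delta D/2}.
\]
As $\E f^+=\E f^-=\E|f|/2$, the Cauchy--Schwarz inequality shows that $f$ takes each sign with probability at least $e^{-C_\delta D}/4$.
\end{proof}

The second lemma rests on the duality between polynomial approximation and moment matching, which Lepski et al.\ (1999) and Wu and Yang (2016) used for lower bounds in functional estimation. We need a version with relative error, equal weights and a prescribed mean.

\begin{lem}\label{lem:match}
Let $c>e_D$. There exist $M$ and $u,v\in\cV_M$, each with at least $D$ distinct coordinates, such that $\pi_i(u)=\pi_i(v)$ for $i\le D$ and $J(v)<cJ(u)$.
\end{lem}

\begin{proof}
Let $\tilde q$ attain $\epsilon_D$. The functions $x^i/w$, $0\le i\le D-2$, form a Haar system. By the alternation theorem, there are points $x_1<\dots<x_D$ at which $\tilde q/w$ takes the values $1-\epsilon_D$ and $1+\epsilon_D$ alternately. Let $\tau_i=\sigma/\prod_{j\ne i}(x_i-x_j)$, with the sign $\sigma$ chosen so that $\tau_i>0$ where the value is $1-\epsilon_D$. A divided difference of order $D-1$ annihilates $\tilde q$, so $\sum_i\tau_i\tilde q(x_i)=0$. By \eqref{eq:eps},
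\[
\sum_i\tau_i^-w(x_i)=e_D\sum_i\tau_i^+w(x_i)<c\sum_i\tau_i^+w(x_i).
\]
The strict inequality between the outer terms survives small changes of the nodes. We may therefore assume that each $x_i$ lies in $(0,1)$ and that $x_i-\rho$ is a nonzero rational number.

For a small rational $\delta>0$, let $\nu$ be $\sigma$ times the signed measure that represents the divided difference on the nodes $x_1,\dots,x_D,\rho,\rho+\delta$. It has rational weights and annihilates all polynomials of degree at most $D$. Its weight at $x_i$ is $\tau_i/\{(x_i-\rho)(x_i-\rho-\delta)\}$, and its weight at $\rho+\delta$ is $O(1/\delta)$. Since $\psi(\rho)=0$ and $\psi(\rho+\delta)=O(\delta^2)$,
\[
\int\psi\,d\nu^\pm\to\sum_i\tau_i^\pm w(x_i)\qquad\text{as }\delta\to0 .
\]
Fix a small $\delta$ and clear denominators. From $\nu^+$ and $\nu^-$ we obtain two lists $u$ and $v$ of points of $(0,1)$. They have the same length and the same power sums up to order $D$, and
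\begin{equation}\label{eq:lists}
\sum_j\psi(v_j)<c\sum_j\psi(u_j).
\end{equation}

Repeat both lists so many times that \eqref{eq:lists} still holds after the same $D$ distinct points of $(0,1)$ are appended to each. Then let $t=\sum_j(u_j-\rho)=\sum_j(v_j-\rho)$, and append $L$ copies of $\rho-t/L$ to each list. Both lists now have mean $\rho$. This last step adds $L\psi(\rho-t/L)=O(1/L)$ to each sum, so \eqref{eq:lists} persists for large $L$.
\end{proof}

\section{Remaining proofs}

\begin{proof}[Proof of Proposition~\ref{pr:eD}]
Let $T_l$ be the Chebyshev polynomial of degree $l=D-1$. For $a>0$, the function
\[
x\mapsto\frac1{x+a}\Big(1-\frac{T_l(1-2x)}{T_l(1+2a)}\Big)
\]
is a polynomial of degree $D-2$. It approximates $1/(x+a)$ on $[0,1]$ with relative error at most $1/T_l(1+2a)$.

In \eqref{eq:w}, the term $(1-s)/z_s$ is a multiple of $1/(x+a)$ with $a=\rho(1-s)/s\ge\rho(1-s)$. For $0\le t\le1$ we have $T_l(1+2t)\ge\frac12(1+2\sqrt t)^l\ge\frac12e^{l\sqrt t}$. The relative error for this term is thus at most $2\exp\{-l\sqrt{\rho(1-s)}\}$. This bound increases with $s$, whereas $(1-s)/z_s$ does not. By Chebyshev's integral inequality, the relative error after integration over $s$ is at most
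\[
\int_0^12e^{-l\sqrt{\rho(1-s)}}\,ds\le\frac4{\rho l^2}.
\]
The term $(1-s)/(1-z_s)$ is treated in the same way, with $1-x$ and $\rho_2\ge\rho$ in place of $x$ and $\rho$. Hence $1-e_D\le2\epsilon_D\le8/(\rho l^2)$.

For the lower bound, an optimal $q$ approximates $\psi$ uniformly within $(1-e_D)\max\psi$. The error of best uniform approximation of $x\log x$ on $[0,1]$ by polynomials of degree $D$ is of exact order $D^{-2}$ (Timan, 1963, Section 7.5.4; see also Wu and Yang, 2016). By scaling, the same holds on $[0,1/2]$. The function $\psi(x)-x\log x$ is analytic near $[0,1/2]$, and so can be approximated there at a geometric rate. This gives the bound for large $D$. It extends to all $D$ because $e_D<1$.

Finally, let $\delta=D^{-2}\ge e\rho$. For $x\in[\delta,1]$, we have $\psi(x)\le x\log(x/\rho)$, and hence
\[
w(x)\le4x^{-1}\log(x/\rho)\le4\delta^{-1}\log(\delta/\rho).
\]
Take $\tilde q$ of degree at most $D-2$ with $e_Dw\le\tilde q\le w$. The extremal growth property of Chebyshev polynomials gives
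\[
\tilde q(0)\le T_D\Big(\frac{1+\delta}{1-\delta}\Big)\max_{[\delta,1]}\tilde q
\le\Big(\frac{D+1}{D-1}\Big)^D\max_{[\delta,1]}w\le9\max_{[\delta,1]}w .
\]
Since $\tilde q(0)\ge e_Dw(0)\ge e_D/\rho$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:mmd}]
Both statistics lie between two positive constant multiples of $\|\hat\delta(y)\|_{\cH}^2$. Let $P$ be nonatomic, and let $\chi_1,\chi_2,\dots$ be independent symmetric signs on $(\mathcal X,P)$. Let $\bP^{(l)}$ have mixture $P$ and $\eta=\rho+\rho\chi_l/2$. The divergence $J(\bP^{(l)})$ is a positive constant. Under $\bP^{(l)}$, the norm $\|\hat\delta(Y)\|_{\cH}$ converges in probability to a fixed multiple of $\|\int\chi_l\Phi\,dP\|_{\cH}$. This tends to zero as $l\to\infty$, by Bessel's inequality.

Fix $t\in(0,\rho)$, and take $f\in\cH$ with $\|f-\chi_1\|_{L^2(P)}<t/2$. As in Step 2 of the proof of Theorem~\ref{th:exp}, consider labelings whose proportions of ones on $\{\chi_1=\pm1\}$ are $\rho\pm t+o_P(1)$. They form a fraction $\exp\{-nr_t+o_P(n)\}$ of $\cY_n$, where $r_t=\{\psi(\rho+t)+\psi(\rho-t)\}/2$. All of them satisfy
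\[
\|f\|_{\cH}\,\|\hat\delta(y)\|_{\cH}\ge\frac1n\sum_i(y_i-\hat\rho)f(Z_i)\ge\frac t2-o_P(1).
\]
For $l$ large enough, their statistics all exceed the observed one, with probability tending to one. The power at level $e^{-2nr_t}$ then tends to zero. Lemma~\ref{lem:size}(b) gives $\eff(\phi,\bP^{(l)})\le2r_t/J(\bP^{(l)})$. Let $t\to0$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

R.~R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.

G.~Biau and L.~Gy\"orfi. On the asymptotic properties of a nonparametric $L_1$-test statistic of homogeneity. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13, 2012.

A.~Grootveld, B.~Chen and V.~Gandikota. Asymptotically optimal tests for one- and two-sample problems. arXiv:2601.11727, 2026.

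M.~Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. \emph{IEEE Trans. Inform. Theory}, 35, 1989.

O.~Hagrass, B.~K. Sriperumbudur and B.~Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 52, 2024.

Z.~Harchaoui, F.~Bach and \'E.~Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. arXiv:0804.1026, 2008.

K.~V. Harsha, J.~Ravi and T.~Koch. Second-order asymptotics of two-sample tests. arXiv:2601.09196, 2026.

W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36, 1965.

S.~Kakade, M.~Seeger and D.~Foster. Worst-case bounds for Gaussian process models. \emph{Advances in Neural Information Processing Systems}, 18, 2005.

P.~Lacroix, B.~Michel, F.~Picard and V.~Rivoirard. Non-asymptotic two-sample kernel testing with the spectrally truncated normalized MMD. arXiv:2604.07153, 2026.

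T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. \emph{Ann. Probab.}, 26, 1998.

O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

A.~Lh\'eritier and F.~Cazals. A sequential non-parametric multivariate two-sample test. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

M.~P. Quine and J.~Robinson. Efficiencies of chi-square and likelihood ratio goodness-of-fit tests. \emph{Ann. Statist.}, 13, 1985.

A.~Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.

M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.

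F.~Tops{\o}e. Some inequalities for information divergence and related measures of discrimination. \emph{IEEE Trans. Inform. Theory}, 46, 2000.

G.~Tusn\'ady. On asymptotically optimal tests. \emph{Ann. Statist.}, 5, 1977.

Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

S.~Zhu, B.~Chen, Z.~Chen and P.~Yang. Asymptotically optimal one- and two-sample testing with kernels. \emph{IEEE Trans. Inform. Theory}, 67, 2021.
\par}

\end{document}
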